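# Non-convex block-sparse IRLS with coherent tight frames: global convergence and the worst-case sampling exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteratively re-weighted least squares (IRLS) algorithm for the $\ell_2/\ell_q$ ($0<q<1$)-analysis problem. Suppose that a signal in $\mathbb R^N$ has $k$ non-zero analysis blocks in a tight frame with $m$ blocks of size $d$. Put $s=k(d+\log(em/k))$ and $\theta=(2-2q)/(4-3q)$. We prove that, for every tight frame, IRLS recovers the signal from $M\ge Cs^{1-\theta}N^{\theta}$ Gaussian measurements, provided that the smoothing parameter starts above the signal norm and is lowered when progress stalls.

We then show that this bound is sharp, up to logarithmic factors, in the worst case over frames. The lower bound covers every regularization parameter and every such start followed by decreases of bounded ratio. It assumes that $d\ge3$, that $d\ge\log N$ or $M^2\ge dN$, and that $M$ lies between $d^{1-\theta}N^\theta$ and $N$ with polylogarithmic margins. In particular, IRLS can fail with $N^\theta$ measurements on a signal that $\ell_2/\ell_1$-analysis recovers from polylogarithmically many. Finally, adding a second smoothing scale to the weights reduces the requirement to $M\ge Cs$ for every tight frame.

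**Keywords:** Block-sparse compressed sensing, Tight frames, $\ell_2/\ell_q$-analysis method, Iteratively re-weighted least squares, Restricted isometry property

## 1 Introduction

Compressed sensing (CS) [1, 2] seeks a structured signal $f\in\mathbb R^N$ from observations
$$y=\Phi f+e,$$
where $\Phi\in\mathbb R^{M\times N}$ has few rows and $e$ is noise. The structure is often described by a tight frame, that is, a matrix $\Psi\in\mathbb R^{N\times n}$ with $\Psi\Psi^T=I$. Candès et al. [3] showed that when $\Psi^Tf$ is sparse, the $\ell_1$-analysis method succeeds however coherent the columns of $\Psi$ are.

The same holds for block structure [4, 5]. Write $\Psi=[\Psi[1],\dots,\Psi[m]]$, where each block has $d=n/m$ columns, and suppose that at most $k$ of the vectors $\Psi[i]^Tf$ are non-zero. We express this as $\|\Psi^Tf\|_{2,0}\le k$. For every tight frame, the $\ell_2/\ell_1$-analysis method then recovers $f$ from a constant multiple of
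$$s=k\big(d+\log(em/k)\big)$$
Gaussian measurements.

Non-convex penalties were introduced to lower the number of measurements further [6–8]. Luo et al. [9] combined them with blocks and coherent frames in the $\ell_2/\ell_q$-analysis problem, whose noiseless form is
$$\min_{g\in\mathbb R^N}\ \sum_{i=1}^m\|\Psi[i]^Tg\|_2^q\quad\text{subject to}\quad\Phi g=y.\tag{1}$$
They proved a recovery theorem for the global minimizer. They also derived an IRLS algorithm with a geometrically decreasing smoothing parameter, which outperformed the convex method in their experiments. Their theorem does not apply to the output of that algorithm. This leaves two questions: how many measurements does the algorithm need, and is it as insensitive to the frame as the global minimizer?

The existing theory of IRLS does not answer them. For $q=1$, Daubechies et al. [11] proved global convergence, and Kümmerle et al. [13] obtained a global linear rate. Analogues are known for $\ell_1$-regression [14, 17] and for the nuclear norm [15]. For $q<1$, the results in [7, 8, 11, 12, 14] are local, concern critical points or global minimizers, or depend on the behaviour of the limit. On the negative side, Aravkin et al. [16] constructed special matrices on which the $q=1$ iteration of [11] fails from certain initial points. We know of no published sampling bound, upper or lower, for global recovery by non-convex IRLS over arbitrary tight frames.

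This paper gives both bounds. Throughout, we put
$$p=2-q,\qquad \gamma=\frac{2-2q}{2-q},\qquad \theta=\frac{\gamma}{1+\gamma}=\frac{2-2q}{4-3q}.$$
First, if the smoothing parameter starts large and is lowered only when progress stalls, then $Cs^{1-\theta}N^\theta$ measurements suffice for every tight frame. Second, in the parameter range of Theorem 2, which requires $d\ge3$, no gradual smoothing rule improves this by more than logarithmic factors. In our examples the measurements are Gaussian, the redundancy $n/N$ tends to one, and both (1) and its convex counterpart have $f$ as their unique solution. Third, a change of the weights removes the factor $(N/s)^\theta$ from the upper bound.

Section 2 presents the algorithm and the recovery theorem. Section 3 presents the lower bound and the frames that attain it, and Section 4 concludes. The two theorems are proved in the Appendix.

## 2 Robust recovery for the $\ell_2/\ell_q$-analysis IRLS algorithm

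We assume that $\Phi$ has full row rank and denote its pseudo-inverse by $\Phi^\dagger$. Unmarked norms are Euclidean or spectral. For $x\in\mathbb R^n$, $\|x\|_{2,1}$ is the sum of the norms of its blocks, and $x_{[k]}$ keeps its $k$ largest blocks. We call $\Phi$ *Gaussian* if its entries are independent $\mathcal N(0,1/M)$ variables. Two definitions are needed.

**Definition 1** ([3, 5]) The block $\Psi$-restricted isometry constant $\delta_k$ of $\Phi$ is the least $\delta$ such that
$$\big|\|\Phi\Psi x\|^2-\|\Psi x\|^2\big|\le\delta\|\Psi x\|^2\qquad\text{whenever }\|x\|_{2,0}\le k.$$

**Definition 2** Let $0<\rho<1$. A positive sequence $(\epsilon_t)$ is *$\rho$-gradual* for $f$ if $\epsilon_0\ge\|f\|$ and $\rho\epsilon_t\le\epsilon_{t+1}\le\epsilon_t$ for all $t$. It may depend in any way on $\Phi$, $\Psi$, $f$ and the iterates.

For $\kappa\ge1$ and $\lambda\ge0$, consider the smoothed objective
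$$F_\epsilon(g)=\sum_{i=1}^m\Big((\kappa-1)\epsilon+\sqrt{\epsilon^2+\|\Psi[i]^Tg\|^2}\Big)^q+\frac1{2\lambda}\|\Phi g-y\|^2 .$$
Here and below, $\lambda=0$ means that the last term is replaced by the constraint $\Phi g=y$.

> **Algorithm 1** IRLS for the $\ell_2/\ell_q$-analysis problem
>
> Set $f^0=\Phi^\dagger y$ and choose $\epsilon_0>0$. For $t=0,1,2,\dots$:
>
> 1. Put $r_i=(\epsilon_t^2+\|\Psi[i]^Tf^t\|^2)^{1/2}$ and $w_i=r_i^{-1}\big((\kappa-1)\epsilon_t+r_i\big)^{q-1}$.
> 2. Let $f^{t+1}$ minimize $\sum_iw_i\|\Psi[i]^Tg\|^2+\frac1{q\lambda}\|\Phi g-y\|^2$ over $g$.
> 3. Choose $\epsilon_{t+1}$.

The choice $\kappa=1$ gives the standard weights $w_i=r_i^{q-2}$. With $\epsilon_t=0.95^t$, this is the iteration of [9]. For $\kappa>1$, the penalty is a smoothed form of the shifted $\ell_q$ penalty of [18].

In this section we use the following *stall rule*, a variant of the rules in [10, 17]:
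$$\epsilon_{t+1}=\begin{cases}\rho\epsilon_t&\text{if }F_{\epsilon_t}(f^t)-F_{\epsilon_t}(f^{t+1})\le\frac q2\kappa^{q-1}\epsilon_t^q,\\ \epsilon_t&\text{otherwise.}\end{cases}\tag{2}$$
It does not use $k$.

**Theorem 1** *For $q,\rho\in(0,1)$ there is a constant $C=C(q,\rho)$ with the following property. Let $\Psi$ be any tight frame, and let $\kappa\ge1$, $\lambda\ge0$ and $A\ge\max\{1,\|\Phi\|^2\}$. Suppose that*
$$\delta_{2k_1}\le\tfrac12\quad\text{for an integer}\quad k_1\ge Ck\max\{1,(A/\kappa)^\gamma\}.\tag{3}$$
*For $y=\Phi f+e$, put*
$$\epsilon_*=\max\Big\{\frac{\|\Psi^Tf-(\Psi^Tf)_{[k]}\|_{2,1}}{kA},\ \frac{\|\Phi^\dagger e\|}{\sqrt{kA}},\ \Big(\frac\lambda A\Big)^{1/p}\Big\}.$$
*Run Algorithm 1 with rule (2) and $\epsilon_0\ge\|f\|$. Then*
$$\|f^t-f\|\le C\sqrt k\,A\,\epsilon_t\qquad\text{whenever }\epsilon_t\ge\epsilon_*,\tag{4}$$
*and each value $\epsilon_t\ge\epsilon_*$ is kept for at most $CkA$ iterations. In particular, if $\|\Psi^Tf\|_{2,0}\le k$, $e=0$ and $\lambda=0$, then $f^t\to f$ at a linear rate.*

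**Corollary 1** *Fix a tight frame, and let $\Phi$ be Gaussian with $M\le N$. With probability at least $1-4e^{-cM}$, the conclusions of Theorem 1 hold for all $f$ and $e$, with $A=9N/M$, in each of the following cases:*

*(a) $\kappa=1$ and $M\ge Cs^{1-\theta}N^\theta$;*

*(b) $\kappa=N/M$ and $M\ge Cs$.*

*Here $c>0$ is absolute and $C=C(q,\rho)$.*

**Remark 1** In Corollary 1, suppose also that $M\le N/9$, $\lambda=0$ and $0<\epsilon_*\le\epsilon_0$. Then $\|\Phi^\dagger\|\le9/\sqrt A$ on the same event. The last iterate with $\epsilon_t\ge\epsilon_*$ therefore satisfies
$$\|f^t-f\|\le C\|e\|+C\,\|\Psi^Tf-(\Psi^Tf)_{[k]}\|_{2,1}/\sqrt k .$$
This is the usual robust recovery bound, now for a computed vector.

**Remark 2** For the standard weights, the required order of the restricted isometry property (RIP) grows with $\|\Phi\|$. Nothing similar appears in the theory of global minimizers. Table 1 lists the exponents for the non-convex values of $q$ tested in [9].

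**Table 1** Sufficient numbers of Gaussian measurements, up to constants

| $q$ | $\gamma$ | $\kappa=1$ | $\kappa=N/M$ |
|---|---|---|---|
| 0.1 | 18/19 | $s^{19/37}N^{18/37}$ | $s$ |
| 0.5 | 2/3 | $s^{3/5}N^{2/5}$ | $s$ |
| 0.7 | 6/13 | $s^{13/19}N^{6/19}$ | $s$ |

## 3 Worst-case frames and results

In this section we show that the power of $N$ in Corollary 1(a) cannot be lowered. We write
$$\Lambda=\log N,\qquad A=\frac NM,\qquad k_0=\frac Md\Big(\frac MN\Big)^\gamma .$$
Note that $M=(k_0d)^{1-\theta}N^\theta$.

### 3.1 A lower bound for the standard weights

**Theorem 2** *For $q,\rho\in(0,1)$ there are constants $C_1,C_2,N_0$ with the following property. Suppose that $N\ge N_0$, $d\ge3$, and*
$$A\ge\Lambda^{C_1},\qquad k_0\ge\Lambda^{C_1},\qquad d\ge\Lambda\ \text{ or }\ M^2\ge dN.\tag{5}$$
*Then there are a tight frame $\Psi$, with block size $d$ and $n\le N+51M$ columns, and a unit vector $f$ with*
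$$k:=\|\Psi^Tf\|_{2,0}\le\Lambda^{C_2}k_0,$$
*such that a Gaussian $\Phi$ has both of the following properties with probability at least $1-1/N$.*

*(i) We have $\delta_{2k}\le1/10$. For $y=\Phi f$, the signal $f$ is the unique solution of (1) and of the $\ell_2/\ell_1$-analysis problem.*

*(ii) For every $\lambda\ge0$ and every $\rho$-gradual sequence, Algorithm 1 with $\kappa=1$ and $y=\Phi f$ satisfies*
$$\|f^t-f\|\ge\Lambda^{-C_2}\qquad\text{for all }t\ge1.$$

Rule (2) with $\epsilon_0\ge\|f\|$ is $\rho$-gradual. Corollary 1(a) and Theorem 2 therefore apply to the same algorithm, and together they give the following.

**Corollary 2** *Assume the hypotheses of Theorem 2, and use $\kappa=1$, $\lambda=0$, $\epsilon_0\ge\|f\|$ and rule (2). Let $k_{\max}$ be the largest $k$ such that, for each tight frame with block size $d$ and $n\le2N$, the algorithm recovers all $f$ with $\|\Psi^Tf\|_{2,0}\le k$ from $M$ noiseless Gaussian measurements with probability at least $1/2$. Then, for some $c=c(q,\rho)>0$,*
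$$\frac c{\log N}\,\frac Md\Big(\frac MN\Big)^\gamma\ \le\ k_{\max}\ \le\ (\log N)^{C_2}\,\frac Md\Big(\frac MN\Big)^\gamma .$$

**Remark 3** Take $d=\lceil\log N\rceil$ and $M=\lceil N^\theta\Lambda^{C_1+2}\rceil$. The signal of Theorem 2 then has polylogarithmically many non-zero analysis coefficients. The convex method recovers it from polylogarithmically many measurements, whereas standard IRLS fails with more than $N^\theta$.

**Remark 4** The sequence $0.95^t$ of [9] is $0.95$-gradual for a unit signal, and the block size $d=4$ used there is allowed. For example, take $q=1/2$, $d=4$ and $M=\lceil2\sqrt N\rceil$. Up to logarithmic factors, IRLS can fail at block sparsity $N^{1/6}$, while the convex method succeeds up to $N^{1/2}$.

### 3.2 Construction of the frames

Let $c_0=c_0(q,\rho)\ge1$ be a constant, to be fixed at the end of the proof. Put
$$L=\Big\lceil\frac{\log N}{\log\Lambda}\Big\rceil+1,\qquad K=\Big\lceil\frac{48M}d\Big\rceil,\qquad\delta=\Lambda^{-2},$$
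$$\sigma=\Lambda^{-(c_0+17)/q},\qquad\tau=\Lambda^2\sigma,\qquad r=\lceil\Lambda\sigma^{-4}k_0\rceil,\qquad\sigma_\ell=\sigma\Lambda^{(\ell-L)/2}\quad(1\le\ell\le L).$$
Note that $L=o(\Lambda)$. Let $d_1=L$ if $d\ge\Lambda$, and $d_1=2$ otherwise. Lemma 4 in the Appendix supplies matrices $U_1,\dots,U_K\in\mathbb R^{d_1\times L}$ whose columns have norms in $[1,2]$.

Write a point of $\mathbb R^N$ as $(\alpha,z)$, where $\alpha=(a_0,a,b)\in\mathbb R\times\mathbb R^L\times\mathbb R$. Split $z$ into pieces $z_j$. The first $K$ pieces have length $d-d_1$. The others have length $d$, except that the last may be shorter. Define $v\in\mathbb R^L$ by
$$v_\ell=\sigma_\ell(a_\ell-b/\tau).$$
Let $\Omega$ be the linear map that sends $(\alpha,z)$ to the following blocks, each padded with zeros to length $d$:

- $L$ *driver* blocks $(a_0/\sqrt L,\ a_\ell)$, for $1\le\ell\le L$;
- $r$ identical *hidden* blocks $b/\sqrt r$;
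- $K$ *decoy* blocks $u_j=(U_jv/\sqrt K,\ z_j)$, for $j\le K$;
- the remaining blocks $u_j=z_j$, for $j>K$.

Then
$$\|\Omega(\alpha,z)\|^2=\|\alpha\|^2+\|z\|^2+K^{-1}\sum_{j\le K}\|U_jv\|^2 .$$
Since $\|U_j\|^2\le4L$ and $\|v\|^2\le2\sigma^2(1+\tau^{-2})\|\alpha\|^2$, the last term is at most $\delta\|\alpha\|^2$ for large $N$. Thus $R=(\Omega^T\Omega)^{1/2}$ acts as the identity on $z$ and satisfies $I\preceq R^2\preceq(1+\delta)I$. We define
$$\Psi^T=\Omega R^{-1},\qquad f=R(\alpha^*,0),\qquad\alpha^*=(\Lambda,\mathbf 1,\tau).\tag{6}$$
This is a tight frame. At $\alpha^*$ we have $v=0$, so $\Psi^Tf$ has exactly $L+r$ non-zero blocks, and $\Lambda\le\|f\|=\|\alpha^*\|\le2\Lambda$. We normalize $f$ at the end of the proof.

The proof follows this outline. The coordinate $b$ is spread over many blocks, so IRLS finds $a_0$ and $a$ first. While $b$ is missing, $v\ne0$ and the decoy blocks are pushed away from zero. Each $a_\ell$ lowers their weights enough for $a_{\ell+1}$ to push them further. Eventually their weights are so small that the coordinates $z_j$, $j\le K$, can fit the residual cheaply, and $b$ is never found.

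## 4 Conclusion and discussion

This paper examined what IRLS computes when it is applied to the $\ell_2/\ell_q$-analysis problem. There are three findings.

- With a large initial smoothing parameter and the stall rule, standard IRLS recovers signals with block-sparse analysis coefficients in every tight frame from $Cs^{1-\theta}N^\theta$ Gaussian measurements.
- Under the hypotheses of Theorem 2, this is sharp up to logarithmic factors for all gradual smoothing rules. The choice of frame can thus cost the algorithm a power of $N$, although the guarantees for the global minimizer hold for every tight frame.
- With the stall rule and the two-scale weights $\kappa=N/M$, $Cs$ measurements suffice for every tight frame.

The lower bound is a worst-case, asymptotic statement. Its frames depend on $M$, and it does not contradict the good behaviour observed in [9] for a particular frame. It leaves open block sizes $d\le2$, the parameter ranges excluded by (5), and rules such as those of [11, 12] that may lower $\epsilon_t$ by an unbounded factor in one step. We also do not know whether Theorem 1 remains true when $\epsilon_t$ is multiplied by a fixed $\rho$ at every iteration.

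## Appendix

We use one standard fact [21, Theorem 9.26]. With probability at least $1-2e^{-t^2/2}$, the singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$. A union bound gives the following consequence, with an absolute constant $c>0$.

**(F)** Let $0<\delta<1$, and fix $n_1$ subspaces of $\mathbb R^N$ of dimension at most $n_2$, where $n_2+\log n_1\le c\delta^2M$. With probability at least $1-2e^{-c\delta^2M}$, a Gaussian $\Phi$ satisfies $|\|\Phi g\|^2-\|g\|^2|\le\delta\|g\|^2$ on all of them.

Auxiliary notation is local to each of the two parts below.

### A Proof of Theorem 1 and Corollary 1

Here $C$ denotes constants depending only on $q$, and $C_*$ denotes the constant in (3).

**Normalization.** Define
$$\varphi(t)=\frac{\kappa^{1-q}}q\Big[\big(\kappa-1+\sqrt{1+t^2}\big)^q-\kappa^q\Big],\qquad w(t)=\frac{\varphi'(t)}t=\frac1{\sqrt{1+t^2}}\Big(\frac\kappa{\kappa-1+\sqrt{1+t^2}}\Big)^{1-q}.$$
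The function $w$ decreases from $w(0)=1$, and $t^{2-q}w(t)$ increases. These facts and the explicit formula give
$$\varphi(t')\le\varphi(t)+\tfrac12w(t)(t'^2-t^2),\qquad\varphi(\xi t)\le\xi^2\varphi(t)\ \ (\xi\ge1),\qquad q\varphi(t)\le t^2w(t)\le2\varphi(t),\tag{7}$$
$$\varphi'(t)\le\min\{t,1,(\kappa/t)^{1-q}\},\qquad\varphi(t)\ge\tfrac16\min\{t^2,t,\kappa^{1-q}t^q\}.\tag{8}$$

We use the familiar device of appending the complement of the frame. Let $\Theta x=(\Phi\Psi x,\ x-\Psi^T\Psi x)$, so that
$$\|\Theta x\|^2=\|\Phi\Psi x\|^2+\|x\|^2-\|\Psi x\|^2.\tag{9}$$
Then $\|\Theta\|^2\le A$ and $\Theta\Psi^Tg=(\Phi g,0)$. By (3), $\frac12\|x\|^2\le\|\Theta x\|^2\le\frac32\|x\|^2$ whenever $\|x\|_{2,0}\le2k_1$.

Let $S$ index the $k$ largest blocks of $\Psi^Tf$. Put $\tilde f=f+\Phi^\dagger e$, so that $\Phi\tilde f=y$. Fix $\epsilon>0$ with $\epsilon\ge\epsilon_*$, and put $\mu=q\lambda\kappa^{q-1}\epsilon^{-p}\le A$. For a vector $g$, set
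$$u=\Psi^Tg/\epsilon,\qquad x=\Psi^T\tilde f/\epsilon,\qquad h=u-x,\qquad H=\|h\|,$$
$$J=\sum_i\varphi(\|u_i\|)+\frac{\|\Theta h\|^2}{2\mu},\qquad E=kA+\sum_{i\notin S}\varphi(\|u_i\|)+\frac{\|\Theta h\|^2}{2\mu},$$
where subscripts denote blocks. If $\lambda=0$, we consider only feasible $g$. Then $\Theta h=0$, and all terms containing $\mu$ are omitted.

Up to an additive constant, $J=F_\epsilon/(q\kappa^{q-1}\epsilon^q)$. By (7), an IRLS step minimizes a quadratic majorant of $J$, so it does not increase $J$. Rule (2) lowers $\epsilon$ exactly when $J$ drops by at most $1/2$.

Let $\chi(t)=\min\{t^2,t\}$. Then $\varphi\le\chi$ and $\chi(t+t')\le4t+4t'^2$. The definition of $\epsilon_*$ and (7) give
$$\sum_{i\notin S}\chi(\|x_i\|)\le8kA,\qquad\sum_{i\notin S}\varphi(\|h_i\|)\le32E.\tag{10}$$

**Lemma 1** *We have $H\le C\sqrt{AE}+CE/\sqrt{k_1}+C\kappa^{1-1/q}k_1^{1/2-1/q}E^{1/q}$.*

*Proof.* Let $h^0$ be the part of $h$ on the blocks $i\notin S$ with $\|h_i\|\le1$. By (8) and (10), $\|h^0\|^2\le CE$.

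As in [2], sort the other blocks outside $S$ by decreasing norm, and cut them into groups $T_1,T_2,\dots$ of size $k_1$ (the last may be smaller). Put $E_j=\sum_{i\in T_j}\varphi(\|h_i\|)$. For $i\in T_{j+1}$ we have $\varphi(\|h_i\|)\le E_j/k_1$, so (8) gives
$$\|h_i\|\le CE_j/k_1+C\kappa^{1-1/q}(E_j/k_1)^{1/q}.$$
Since $\sum_jE_j\le32E$ and $1/q>1$, the sum $Z=\sum_{j\ge2}\|h_{T_j}\|$ is bounded by the last two terms of the claim. Finally,
$$\|h_{S\cup T_1}\|/\sqrt2\le\|\Theta h_{S\cup T_1}\|\le\|\Theta h\|+\sqrt A\|h^0\|+\sqrt{3/2}\,Z,$$
and $\|\Theta h\|^2\le2AE$. ∎

The next lemma controls any point with a smaller objective value, in the spirit of an observation in [19].

**Lemma 2** *If $C_*$ is large and $J(g')\le J(g)$, then $E(g')\le C\big(E(g)+\sqrt kH(g)\big)$.*

*Proof.* Use primes for the quantities attached to $g'$. The function $\omega(t)=\min\{t,\kappa^{1-q}t^q/q\}$ is increasing, concave and subadditive. By (8), it is a modulus of continuity for $\varphi$. Comparing both $u_i$ and $u_i'$ with $x_i$ for $i\in S$, we obtain
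$$E'\le E+\sqrt kH+k\,\omega(H'/\sqrt k).$$
Insert Lemma 1 for $H'$. Use $\omega(t)\le t$ on its first two terms and $\omega(t)\le\kappa^{1-q}t^q/q$ on the third. This gives
$$k\,\omega(H'/\sqrt k)\le C\sqrt{kAE'}+C\big[(k/k_1)^{1/2}+(k/k_1)^{1-q/2}\big]E'.$$
For large $C_*$, the right side is at most $E'/2+CkA$. Since $kA\le E$, the claim follows. ∎

**Lemma 3** *If the IRLS step from $g$ lowers $J$ by at most $1/2$, then $E(g)\le C\big(\sqrt kH(g)+kA\big)$.*

*Proof.* Let $u'$ correspond to the next iterate, and put
$$\langle\xi,\xi'\rangle_w=\sum_iw(\|u_i\|)\langle\xi_i,\xi_i'\rangle+\mu^{-1}\langle\Theta\xi,\Theta\xi'\rangle .$$
This form is the Hessian of the majorant. The majorant has the same value and gradient as $J$ at $u$, and $u'$ minimizes it over an affine space containing $u$ and $x$. Hence $\|u-u'\|_w\le1$, and
$$\langle\nabla J(u),h\rangle=\langle u-u',h\rangle_w\le\|h\|_w\le H+\sqrt{2E}.$$

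For $t,t'\ge0$ we have $\varphi'(t)t'\le\frac12t^2w(t)+2\chi(t')$, as one sees by treating $t'\le t/2$ and $t'>t/2$ separately. Apply this outside $S$, and use $\varphi'\le1$ on $S$. With (7) and (10), we get
$$\langle\nabla J(u),h\rangle\ge\tfrac q2(E-kA)-16kA-\sqrt kH.$$
The two estimates imply the claim. ∎

**Completion of the proof.** Put $\Gamma=E+\sqrt kH$. If $E\le DkA$ for some $D\ge1$, then Lemma 1 gives
$$\sqrt kH\le C\sqrt{kAE}+\eta E,\qquad\eta=C\sqrt{\frac k{k_1}}\Big[1+\Big(\frac{DkA}{\kappa k_1}\Big)^{(1-q)/q}\Big].\tag{11}$$
Because $\gamma\big(\frac12+\frac{1-q}q\big)=\frac{1-q}q$, condition (3) implies $\eta\le CD^{1/q}C_*^{-1/2}$.

Call a maximal run of iterations with the same $\epsilon\ge\epsilon_*$ a *stage*. We show by induction that $\Gamma\le D_1kA$ at the start of each stage, for a suitable $D_1=D_1(q,\rho)$. Initially $f^0-\tilde f=-(I-\Phi^\dagger\Phi)f$. So $H\le1$ and $\Theta h=0$, and (7) and (10) give $\Gamma\le38kA$.

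Suppose that the bound holds at the start of a stage. By Lemma 2, all iterates of the stage, including the one produced by its last step, satisfy $E\le DkA$ with $D=CD_1$. Take $C_*$ so large, in terms of $D$, that $\eta$ is smaller than a suitable constant depending only on $q$. Then (11) gives $\Gamma\le CE$ for all these iterates. This proves (4), since
$$\|g-f\|\le\epsilon H+\|\Phi^\dagger e\|.$$
Moreover, $|J-\sum_{i\in S}\varphi(\|x_i\|)|\le\Gamma$, and every step that does not end the stage lowers $J$ by more than $1/2$. The stage therefore has at most $CDkA$ steps.

At the last step, Lemma 3 and (11) give
$$E\le C\sqrt{kAE}+C\eta E+CkA.$$
Hence $E\le CkA$, with a constant that does not depend on $D_1$. By Lemma 2 and (11), the next iterate has $\Gamma\le C_0kA$ with $C_0=C_0(q)$. Replacing $\epsilon$ by $\rho\epsilon$ multiplies $\Gamma$ by at most $\rho^{-2}$, by (7). Thus $D_1=\max\{38,C_0\rho^{-2}\}$ closes the induction and proves Theorem 1.

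For Corollary 1, the singular values of $\Phi$ lie within $2$ of $\sqrt{N/M}$ with probability at least $1-2e^{-M/2}$. By (F), $\delta_{2k_1}\le1/2$ with probability at least $1-2e^{-cM}$ once $M\ge Ck_1(d+\log(em/k))$. So (3) holds if $M\ge C(q,\rho)\,s\max\{1,(A/\kappa)^\gamma\}$. This gives both (a) and (b). ∎

### B Proof of Theorem 2

Here $C$ denotes constants depending only on $q$ and $\rho$. We choose $c_0$ first, then $C_2=2+4(c_0+17)/q$, then $C_1$, and finally $N_0$. We repeatedly use that $L=o(\Lambda)$, that $48M\le Kd\le49M$, and that $A$, $K$ and $k_0$ exceed any fixed power of $\Lambda$ chosen before $C_1$.

**Lemma 4** *There are $U_1,\dots,U_K\in\mathbb R^{d_1\times L}$, with all column norms in $[1,2]$, such that for all $v\in\mathbb R^L$ and $\epsilon>0$,*
$$\frac1K\sum_{j\le K}\frac{\|U_j\|^2}{(\epsilon^2+\|U_jv\|^2/K)^{p/2}}\le\frac{\Lambda^4}{\min\{\max(\epsilon,h)^p,\ A\epsilon^p\}},\qquad h=\frac{\|v\|}{\sqrt K}.\tag{12}$$

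*Proof.* If $d\ge\Lambda$, take $U_j=I$. Otherwise $d_1=2$, and $K\ge A$ by (5). Choose all columns independently and uniformly in the annulus $\{1\le\|\xi\|\le2\}$ of $\mathbb R^2$. A unit vector $v$ has an entry of modulus at least $L^{-1/2}$. Conditioning on the other columns gives $\Pr(\|U_jv\|\le2t)\le2Lt^2$.

For each $t=2^iK^{-1/2}\le1$, $i\ge0$, take a $t/(2\sqrt L)$-net of the unit sphere with at most $e^{\Lambda^2}$ points. At a fixed net point, the binomial tail bound shows that more than $\Lambda^3Kt^2$ indices satisfy $\|U_jv\|\le2t$ with probability at most $2^{-\Lambda^3}$. Since $\|U_j\|\le2\sqrt L$, a union bound yields a choice for which
$$\#\{j:\|U_jv\|\le t\|v\|\}\le\Lambda^3Kt^2$$
for all $v\ne0$ and all these $t$. Summing over the dyadic ranges and using $p<2$, we obtain
$$\sum_j(\epsilon^2+\|U_jv\|^2/K)^{-p/2}\le\Lambda^3\epsilon^{-p}+C\Lambda^3Kh^{-p}.$$
For every $v$, this sum is also at most $K\epsilon^{-p}$. Multiplying by $4L/K$ and using $K\ge A$ proves (12). ∎

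**Proof of (i).** We use the frame and signal (6). We have $k=L+r\le\Lambda^{C_2}k_0$, so $kd\le\Lambda^{C_2}MA^{-\gamma}\le M/\Lambda^2$. It follows that $n\le N+d(k+K+1)\le N+51M$. By (F), $\delta_{2k}\le1/10$ with probability at least $1-1/(2N)$.

By (9), the ordinary block restricted isometry constant of $\Theta$ of order $2k$ is then at most $1/10$. When this constant is below $\sqrt2-1$, each block $k$-sparse $x$ is the unique minimizer of $\|\cdot\|_{2,1}$ among vectors with the same image under $\Theta$ [4]. Equivalently, in every non-zero element of $\ker\Theta$, the $k$ largest block norms carry less than half of the sum of all block norms. Raising the norms to the power $q$ cannot increase this fraction [20], so uniqueness also holds for the $\ell_2/\ell_q$ penalty. Since
$$\{x:\Theta x=\Theta\Psi^Tf\}=\{\Psi^Tg:\Phi g=\Phi f\},$$
part (i) follows.

**The event for (ii).** Write $\Phi R(\alpha,z)=\Phi_0\alpha+\sum_{j\ge1}\Phi_jz_j$, and put $k_2=\lfloor K/\Lambda^6\rfloor$. With probability at least $1-1/(2N)$, the following hold.

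- **(G1)** For every set $T$ of at most $k_2$ indices $j\ge1$, the Gram matrix of $[\Phi_0,(\Phi_j)_{j\in T}]$ is within $3\delta$ of $I$.
- **(G2)** $\|\sum_{j\ge1}\Phi_j\Phi_j^T-AI\|\le\delta A$.
- **(G3)** $\sum_{j=1}^K\Phi_j\Phi_j^T\succeq I$.

Indeed, (G1) follows from (F) and $I\preceq R^2\preceq(1+\delta)I$, because $L+2+k_2(d+\Lambda)=o(\delta^2M)$. The other two follow from the singular value bound, because $A\ge\Lambda^5$ and $K(d-d_1)\ge16M$. The rest of the proof is deterministic. Fix $\lambda\ge0$ and a $\rho$-gradual sequence.

**One IRLS step.** Write $f^t=R(\alpha,z)$ and $\epsilon=\epsilon_t$, and use primes for time $t+1$. Let $w_1,\dots,w_L$ be the weights of the driver blocks, $w_0$ their average, and $w_b$ the weight of a hidden block. Put
$$D_j=(\epsilon^2+\|u_j\|^2)^{p/2},\qquad V=\frac1K\sum_{j\le K}\frac{U_j^TU_j}{D_j}.$$
Define the symmetric matrix $W$ by the following quadratic form in $\alpha$, with the weights held fixed:
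$$\alpha^TW\alpha=w_0a_0^2+\sum_{\ell=1}^Lw_\ell a_\ell^2+w_bb^2+v^TVv .$$
The step minimizes
$$\alpha^TW\alpha+\sum_j\frac{\|z_j\|^2}{D_j}+\frac1{q\lambda}\Big\|\Phi_0(\alpha-\alpha^*)+\sum_j\Phi_jz_j\Big\|^2.$$
Let $Q$ be the minimum value. Eliminating $z$ leaves $\alpha^TW\alpha+(\alpha-\alpha^*)^TB(\alpha-\alpha^*)$, where
$$B=\Phi_0^TG^{-1}\Phi_0,\qquad G=q\lambda I+\sum_jD_j\Phi_j\Phi_j^T.$$
This formula is also valid for $\lambda=0$. Consequently,
$$W\alpha'=B(\alpha^*-\alpha'),\qquad(\alpha'-\alpha^*)^TB(\alpha'-\alpha^*)\le Q\le4\Lambda^2\|B\|,\qquad\sum_j\frac{\|u_j'\|^2}{D_j}\le Q,\tag{13}$$
where the upper bound on $Q$ comes from testing $\alpha=0$.

Set
$$\nu=\nu_t=q\lambda+A\epsilon_t^p,\qquad\nu_*=\Lambda^{11}K^{-p/2},\qquad h_*=\frac\sigma{8\sqrt K},\qquad Q_*=\frac{8\Lambda^2}{\nu_*}.$$
Then $h_*^p\le\nu_*\le\Lambda^{-c_0}$. By (G1) and (G2), we always have
$$\|B\|\le(1+C\delta)/\nu\le2/\nu.\tag{14}$$

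A lower bound on $B$ will come from the energy $\mathcal E=\sum_j\|u_j\|^2/D_j$. Let $\vartheta=(\rho^2/2)^{1/q}$. We shall maintain three invariants:

- **(I1)** $|b|\le\sqrt r\,\epsilon$;
- **(I2)** the driver weights are within a factor $2$ of each other;
- **(I3)** $\mathcal E\le2\vartheta^{-2}Q_*$.

They hold at $t=0$. Indeed, $\|\Psi^Tf^0\|\le\|f\|\le\epsilon_0$, so every block has norm at most $\epsilon_0$, and $\mathcal E\le4\Lambda^2$.

**Lemma 5** *Assume (I3). Then*
$$B\succeq\frac{1-C\delta}{\max(\nu,\nu_*)}\,I.$$
*If also $Q\le Q_*$, then (I3) holds at time $t+1$.*

*Proof.* Put $e_j=\|u_j\|^2/D_j$. If $\|u_j\|^2\le\delta\epsilon^2$, then $D_j\le(1+\delta)\epsilon^p$. Otherwise $e_j\ge\frac\delta2D_j^{q/p}$. In both cases,
$$D_j\le(1+\delta)\epsilon^p+(2e_j/\delta)^{p/q}.$$
Sort the $e_j$ decreasingly and cut the indices into groups $T_1,T_2,\dots$ of size $k_2$. Each $e_j$ in a later group is at most the average over the preceding group. By (G1) and $p/q\ge1$,
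$$\Big\|\sum_{j\notin T_1}(2e_j/\delta)^{p/q}\Phi_j\Phi_j^T\Big\|\le2\Big(\frac{2\mathcal E}{\delta k_2}\Big)^{p/q}\le\Big(\frac{\Lambda^{11}}{\nu_*K}\Big)^{p/q}=K^{-p/2}\le\delta\nu_*.$$

For a unit vector $\eta\in\mathbb R^{L+2}$, let $\xi$ be the component of $\Phi_0\eta$ orthogonal to the ranges of all $\Phi_j$, $j\in T_1$. By (G1), $\|\xi\|^2\ge1-3\delta$. By (G2) and the last two displays,
$$\xi^TG\xi\le\big((1+\delta)^2\nu+\delta\nu_*\big)\|\xi\|^2.$$
The Cauchy–Schwarz inequality gives $\eta^TB\eta\ge\|\xi\|^4/(\xi^TG\xi)$, which proves the first claim.

For the second claim, note that $x^{2-q}/(\epsilon^2+x^2)^{p/2}$ increases in $x$. If $\|u_j'\|\le\vartheta\|u_j\|$, it follows that $e_j'\le\rho^{-2}\vartheta^qe_j=e_j/2$. Otherwise $D_j'\ge\vartheta^2D_j$, because $\vartheta\le\rho$. By (13), $\mathcal E'\le\mathcal E/2+\vartheta^{-2}Q$. ∎

The next lemma keeps the hidden coordinate small.

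**Lemma 6** *Assume (I1), (I2) and $\|B\|\le2h_*^{-p}$. Then $|b'|\le\tau/8$, and (I1) holds at time $t+1$.*

*Proof.* Let $F=W\alpha'$. By (13), $\|F\|^2\le\|B\|Q$, so $\|F\|\le2\Lambda\|B\|$. Put
$$W_a=\operatorname{diag}(w_1,\dots,w_L),\qquad P=\operatorname{diag}(\sigma_\ell)\,V\operatorname{diag}(\sigma_\ell),\qquad\tilde a=a'-(b'/\tau)\mathbf 1.$$
The $a$- and $b$-components of $F$ are
$$F_a=(W_a+P)\tilde a+(b'/\tau)W_a\mathbf 1,\qquad F_b=w_bb'-\tau^{-1}\mathbf 1^TP\tilde a.$$
With $Y=P(W_a+P)^{-1}=I-W_a(W_a+P)^{-1}$, eliminating $\tilde a$ gives
$$\big(w_b+\tau^{-2}\mathbf 1^TYW_a\mathbf 1\big)b'=F_b+\tau^{-1}\mathbf 1^TYF_a.$$
Here $YW_a=W_a-W_a(W_a+P)^{-1}W_a\succeq0$. Also $\|Y\|\le3$ by (I2), and $w_b\ge\epsilon^{-p}/2$ by (I1). Therefore
$$|b'|\le16\sqrt L\,\Lambda\|B\|\epsilon^p/\tau\le\|B\|\epsilon^p/\sigma.$$

By (14), $|b'|\le2/(A\sigma)\le\tau/8$. Interpolating between the two bounds on $\|B\|$, and using $(p-1)/p=\gamma/2$, gives
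$$\|B\|\epsilon^{p-1}\le2(A\epsilon^p)^{-(p-1)/p}h_*^{-1}\epsilon^{p-1}=16\sqrt{KA^{-\gamma}}/\sigma\le112\sqrt{k_0}/\sigma.$$
Hence $|b'|\le112\sqrt{k_0}\,\sigma^{-2}\epsilon\le\rho\sqrt r\,\epsilon\le\sqrt r\,\epsilon'$. ∎

**Lemma 7** *Assume (I1)–(I3) and $\nu\ge\nu_*$, and put $\beta=1/\nu$. Then (I1)–(I3) hold at time $t+1$, $|b'|\le\tau/8$, and*
$$a_0'\ge\frac\Lambda2\,\frac\beta{\beta+w_0}.\tag{15}$$
*Moreover, for each $1\le\ell\le L$,*
$$w_\ell\le\beta\ \text{ and }\ \sigma_\ell^2\|V\|\le\beta\quad\Longrightarrow\quad\|v'\|\ge\sigma_\ell/8.\tag{16}$$

*Proof.* By (13) and (14), $\|B\|\le2/\nu_*\le2h_*^{-p}$ and $Q\le Q_*$. Lemmas 5 and 6 therefore give (I1), (I3) and the bound on $b'$. Lemma 5 and (14) also give $\|B-\beta I\|\le C\delta\beta$. Then (13) yields $\|\alpha'-\alpha^*\|\le4\Lambda$ and
$$(W+\beta I)\alpha'=\beta(\alpha^*+\zeta),\qquad\|\zeta\|\le C\delta\Lambda\le\tfrac18.\tag{17}$$

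The coordinate $a_0$ is decoupled in $W$, so (15) follows. On the coordinates $(a,b)$ we have $W\succeq\frac12w_0I$, by (I2) and $w_b\ge\epsilon^{-p}/2\ge w_0/2$. Thus
$$\|a'\|\le4\sqrt L\,\frac\beta{\beta+w_0}\le\frac{a_0'}{\sqrt L}.$$
The squared norms of the new driver blocks all lie between $a_0'^2/L$ and $2a_0'^2/L$. This proves (I2).

Finally, the $a_\ell$-component of (17) reads
$$(w_\ell+\beta)\Big(\frac{b'}\tau+\frac{v_\ell'}{\sigma_\ell}\Big)+\sigma_\ell(Vv')_\ell=\beta(1+\zeta_\ell).$$
Under the hypotheses of (16), this gives $\frac78\le\frac14+3\|v'\|/\sigma_\ell$. ∎

Call the state at time $t$ *trapped* if (I1)–(I3) hold and
$$\nu\le\Lambda^{c_0}\nu_*,\qquad\max_\ell w_\ell\le1,\qquad\|V\|\le\Lambda^4h_*^{-p},\qquad\|B\|\le2h_*^{-p}.\tag{18}$$

**Lemma 8** *If the state at time $t$ is trapped, then $|b'|\le\tau/8$ and the state at time $t+1$ is trapped.*

*Proof.* Lemma 6 gives the bound on $b'$ and (I1). Testing $\alpha=(\Lambda,\mathbf 1,0)$ gives
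$$Q\le4\Lambda^2+2\sigma^2\|V\|+\tau^2\|B\|\le4\Lambda^2+256\Lambda^4\sigma^qK^{p/2}.$$
By the choice of $\sigma$,
$$\Lambda^{c_0}\nu_*Q\le4\Lambda^{c_0+13}K^{-p/2}+256\Lambda^{-2}\le\tfrac1{128}.$$
In particular $Q\le Q_*$, so (I3) persists. Lemma 5 and (13) give $\|\alpha'-\alpha^*\|\le1/8$. Hence $a_0'^2/L\ge2\ge a_\ell'^2$, which gives (I2) and $w_\ell'\le1$.

We also have $v_L'\ge\frac34\sigma$ and $|v_\ell'|\le\frac54\sigma_\ell$. By the bounds on the columns of $U_j$,
$$\|U_jv'\|\ge\tfrac34\sigma-\tfrac52\sum_{\ell<L}\sigma_\ell\ge\tfrac12\sigma.$$
So $D_j'\ge h_*^p$ for every $j\le K$. It follows that $\|V'\|\le4Lh_*^{-p}$. By (G1) and (G3), $\|B'\|\le2h_*^{-p}$. Finally, $\nu'\le\nu$. ∎

**Entering the trap.** If $\nu_t\ge\nu_*$ for all $t$, Lemma 7 gives $|b^t|\le\tau/8$ for all $t\ge1$. Suppose instead that $\nu_t<\nu_*$ for some $t$. Then $q\lambda<\nu_*$. Consider the window
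$$\mathcal W=\{t:\ 2\nu_*\le\nu_t\le\Lambda^{c_0}\nu_*\}.$$
Since $\nu_0\ge1$ and $\rho^2\nu_t\le\nu_{t+1}\le\nu_t$, it is an interval of at least
$$\frac{c_0\log\Lambda-\log2}{2\log(1/\rho)}-1\tag{19}$$
integers. Lemma 7 applies at every step up to the end of $\mathcal W$.

Within $\mathcal W$ we have $A\epsilon^p\ge\nu/2\ge\nu_*$. Hence
$$\beta\ge\beta_0:=\Lambda^{-c_0}/\nu_*\ge1,\qquad\beta A\epsilon^p\ge\tfrac12,\qquad\epsilon\ge\bar\epsilon:=(\nu_*/A)^{1/p}\ge N^{-2}.$$
We show that the state becomes trapped within $O(\log\Lambda)$ steps of the window, where the implied constant depends only on $q$.

*Growth of the driver blocks.* Let $x=\max\{\bar\epsilon,|a_0|/\sqrt L\}$. All driver weights are at most $x^{-p}$, so (15) gives $x'\ge\min\{1,\beta_0x^p\}$. Since $KA^{-\gamma}\ge k_0\ge\Lambda^{C_1}$,
$$\beta_0\bar\epsilon^{\,p-1}=\Lambda^{-c_0-11/p}\sqrt{KA^{-\gamma}}\ge2.$$
Therefore
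$$x'/\bar\epsilon\ge\min\{1/\bar\epsilon,\ 2(x/\bar\epsilon)^p\}.$$
As $p>1$ and $1/\bar\epsilon\le N^2$, we reach $x\ge1$ within $O(\log\Lambda)$ steps. For the rest of the window, $x\ge1$ and $w_\ell\le1\le\beta$ for all $\ell$.

*Growth of the decoy blocks.* From that time on, put $h=\|v\|/\sqrt K$, $X=\max\{\bar\epsilon,h\}$ and
$$\pi_0=\Lambda^{-4}\beta\min\{\max(\epsilon,h)^p,\ A\epsilon^p\}.$$
By (12), $\pi_0\|V\|\le\beta$. Also $\pi_0\ge\Lambda^{-4}/(2A)\ge\sigma^2/N\ge\sigma_1^2$. Take the largest $\ell$ with $\sigma_\ell^2\le\pi_0$. Since $\beta A\epsilon^p\ge1/2$ and $\sigma^2\le\Lambda^{-5}/2$,
$$\sigma_\ell^2\ge\min\{\sigma^2,\ \pi_0/\Lambda\}\ge\min\{\sigma^2,\ \Lambda^{-5}\beta_0X^p\}.$$
The choice of $\sigma$ gives $\Lambda^{-5}\beta_0h_*^p\sigma^{-2}\ge\Lambda/64\ge4$. Hence (16) implies
$$\frac{X'}{h_*}\ge\frac{h'}{h_*}\ge\frac{\sigma_\ell}\sigma\ge\min\Big\{1,\ 2\Big(\frac X{h_*}\Big)^{p/2}\Big\}.$$
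Initially $X/h_*\ge N^{-2}$, and $p/2<1$. So $X\ge h_*/2$ within $O(\log\Lambda)$ further steps, and $h\ge h_*$ one step later.

At that time, (12) and $A\epsilon^p\ge\nu_*\ge h_*^p$ give $\|V\|\le\Lambda^4h_*^{-p}$, and (14) gives $\|B\|\le2h_*^{-p}$. All of (18) holds, so the state is trapped.

We now fix $c_0=c_0(q,\rho)$ so that (19) exceeds the total number of steps just used. By Lemma 8, the state stays trapped forever.

In all cases, then, $|b^t|\le\tau/8$ for every $t\ge1$. Since $R\succeq I$,
$$\|f^t-f\|\ge|b^t-\tau|\ge\tfrac78\tau\ge\sigma\|f\|\ge\Lambda^{-C_2}\|f\|.$$
Finally, replacing $(f,\epsilon_t,\lambda)$ by $(\xi f,\xi\epsilon_t,\xi^p\lambda)$, with $\xi>0$, multiplies every iterate by $\xi$. We may therefore normalize $f$. This proves (ii). ∎

## Abbreviations

CS: Compressed sensing; IRLS: Iteratively re-weighted least squares; RIP: Restricted isometry property
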